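# Sharp worst-case rates of the successive centralized circumcentered-reflection method with almost cyclic control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case linear rate $\rho$ of the successive centralized circumcentered-reflection method for $m$ closed convex sets in Euclidean space. We assume a local error bound with constant $\omega$, and an almost cyclic control that visits every set within $Q$ iterations. For $\omega\le 1/5$, we prove that $1-\rho$ has order $\omega^2/Q$ when $m=3$ and order $\omega^2/Q^2$ when $m\ge4$. As $\omega\to0$ and $Q\to\infty$, the leading constant is $8$ for each fixed $m\ge5$, $4$ for the standard cyclic control, and $8/3$ when $m=Q$ and the second set of each pair is arbitrary. The slow examples are polyhedral cones in dimension at most four. Plain sequential projections have a better worst case: by an asymptotic factor of two under the standard cyclic control, and by at least a power of $Q$ for each fixed $m\ge4$.

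**Keywords:** Convex feasibility problem, circumcentered-reflection method, almost cyclic control, error bound, worst-case rate.

## 1 Introduction

Given closed convex sets $C_1,\dots,C_m\subset\mathbb R^n$, the convex feasibility problem asks for a point of
$$C:=\bigcap_{i=1}^m C_i .$$
Throughout, $m\ge3$ and $C\ne\emptyset$. We write $P_A$ for the projection onto a closed convex set $A$, and $R_A:=2P_A-\mathrm{Id}$. The Sequential Projection Method (SePM) is the iteration $z^{k+1}=P_{C_{\ell(k)}}(z^k)$, where $\ell(k)$ selects a set. One iteration of SePM will always mean one projection.

Circumcenters were introduced in [2] to accelerate methods based on projections and reflections. The centralized circumcentered-reflection method (cCRM) of [3] applies to any two intersecting closed convex sets $A,B$. It maps $z$ to $T_{A,B}(z)$, where
$$x=P_B(z),\quad a=P_A(x),\quad w=\tfrac12\big(a+P_B(a)\big),\quad T_{A,B}(z)=\operatorname{circ}\big(w,R_A(w),R_B(w)\big). \tag{1.1}$$
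Here $\operatorname{circ}$ denotes the point of the affine hull of its arguments that is equidistant from them. Behling, Bello-Cruz, Iusem, Liu and Santos [1] treat $m$ sets by applying this operator to one pair at a time. Their successive method (s-cCRM) is
$$z^{k+1}=T_{C_{r(k)},C_{\ell(k)}}(z^k),\qquad r(k)\ne\ell(k).$$

**Definition 1.1 (Control sequences).** Let $Q\ge m$. The control is *$Q$-almost cyclic* if any $Q$ consecutive terms of $\{\ell(k)\}$ include all of $1,\dots,m$. The *standard cyclic control* is $\ell(k)=1,2,\dots,m,1,2,\dots$ with $r(k)=\ell(k+1)$. It has $Q=m$.

With an almost cyclic control, s-cCRM is Algorithm 1 of [1]. It converges to a point $\bar z\in C$ [1, Thm. 3.11], and so does SePM [4].

**Definition 1.2 (Error bound and worst-case rates).** The error bound holds at $\bar z\in C$ with constant $\omega\in(0,1)$ if
$$\omega\operatorname{dist}(z,C)\le\max_i\operatorname{dist}(z,C_i)\quad\text{for all } z \text{ near }\bar z. \tag{EB}$$
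The *rate* of a sequence $z^k\to\bar z$ is $\limsup_k\|z^k-\bar z\|^{1/k}$. Let $\rho(m,Q,\omega)$ be the supremum of the rate of s-cCRM over all dimensions, families of $m$ sets (repetitions allowed), $Q$-almost cyclic controls and starting points such that (EB) holds at the limit. Define $\rho_c(m,\omega)$ likewise for the standard cyclic control, and $\sigma(m,Q,\omega)$ likewise for SePM.

For the control that selects the most distant sets, the rate is at most $1-\omega^2$ [1, Thm. 4.10]. The authors of [1] point out that they have no rate result for almost cyclic controls. We provide such rates and show that they cannot be improved. In the table, the $\Theta$ estimates assume $\omega\le1/5$, and $o(1)$ refers to $\omega\to0$ and $Q\to\infty$.

| Setting | $1-{}$worst rate of s-cCRM | $1-{}$worst rate of SePM |
|---|---|---|
| $m=3$ | $\Theta(\omega^2/Q)$ | |
| $m=4$ | $\Theta(\omega^2/Q^2)$ | $\ge\omega^2/(36\,Q\lceil\log_2Q\rceil)$ |
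| fixed $m\ge5$ | $(8+o(1))\,\omega^2/Q^2$ | $\ge\omega^2/(50\,Q^{2-1/(2m+2)})$ |
| standard cyclic, $m=Q$ | $(4+o(1))\,\omega^2/Q^2$ | $(8+o(1))\,\omega^2/Q^2$ |
| $m=Q$, arbitrary $r(k)$ | $(\frac83+o(1))\,\omega^2/Q^2$ | $(8+o(1))\,\omega^2/Q^2$ |

Thus the order changes at four sets, and from there on s-cCRM has a worse worst case than SePM for large $Q$. The reason is that slow orbits travel between the sets in many short steps that bring them hardly closer to $C$. Projections onto a fixed number of sets cannot do this efficiently. Circumcenter steps can, because a single pair of sets can imitate projections onto arbitrarily many hyperplanes.

Linear convergence under almost cyclic controls is classical for projections [4] and is known for broad classes of quasi-nonexpansive operators [5]. Theorem 3.1(i) below is a routine instance of that argument. Mandel [6] gave an asymptotically tight estimate for cyclic relaxation on linear inequalities. Recent work on circumcenters includes the sharp rate of the method of [2] started in one of two subspaces [7], and relaxed versions of s-cCRM [8]. We know of no earlier determination of the dependence on $Q$ for s-cCRM.

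We borrow several ideas. Following an arc with little loss of norm appears in [9, 10], and [10] uses rapidly decreasing tilts to make two subspaces imitate many. Bounding the diameter of a projection orbit through its squared steps is the theme of [11]. Lemma 3.3 extends to non-closed paths the fact that a closed curve of length $\Lambda$ lies in a ball of radius $\Lambda/4$ [12].

Section 2 collects properties of one cCRM step. Section 3 proves the upper bounds on the rates, and Section 4 constructs the matching examples. Section 5 treats SePM.

## 2 Preliminaries

We use the standard inequality
$$\|P_A(z)-s\|^2\le\|z-s\|^2-\|z-P_A(z)\|^2\qquad(s\in A), \tag{2.1}$$
and the following known result.

**Lemma 2.1 (Circumcenters at centralized points [3, Lems. 2.2, 2.5]; see [1, Lems. 3.2, 3.3]).** *Let $A,B$ be closed and convex, and let $s\in A\cap B$. With the notation (1.1), the point $z^+=T_{A,B}(z)$ satisfies $\|z^+-s\|^2\le\|w-s\|^2-\|w-z^+\|^2$.*

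We first absorb the averaging step into the circumcenter step.

**Lemma 2.2 (The three moves of cCRM).** *In the setting of Lemma 2.1,*
$$\|z-x\|^2+\|x-a\|^2+\|a-z^+\|^2\le\|z-s\|^2-\|z^+-s\|^2 .$$

*Proof.* Let $b=P_B(a)$. The parallelogram law and (2.1) give
$$\|w-s\|^2\le\|a-s\|^2-\tfrac34\|a-b\|^2 .$$
We have $P_B(w)=b$, and $z^+$ is equidistant from $w$ and $2b-w$. Hence $z^+-b\perp a-b$, so
$$\|a-z^+\|^2=\|w-z^+\|^2+\tfrac34\|a-b\|^2 .$$
Lemma 2.1 now yields $\|z^+-s\|^2\le\|a-s\|^2-\|a-z^+\|^2$. Add (2.1) for the two projections. ∎

We view an s-cCRM sequence as a polygonal path whose *moves* are
$$z^k\ \to\ x^k:=P_{C_{\ell(k)}}(z^k)\ \to\ a^k:=P_{C_{r(k)}}(x^k)\ \to\ z^{k+1}.$$
For SePM, put $x^k=a^k=z^{k+1}$. Let $d_k:=\operatorname{dist}(z^k,C)$. Taking $s=P_C(z^k)$ in iteration $k$ and summing, we obtain for both methods
$$\sum_{\text{moves in iterations }K,\dots,K+N-1}(\text{length})^2\le d_K^2-d_{K+N}^2 . \tag{2.2}$$
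From iteration $K$ on, the path stays in the ball of center $\bar z$ and radius $\|z^K-\bar z\|$. For large $K$, (EB) holds throughout this ball.

**Lemma 2.3 (From decrease to rate).** *Let $0<\gamma\le1$. If $d_K^2-d_{K+N}^2\ge\gamma d_K^2$ for all large $K$, then the rate is at most $1-\gamma/(2N)$.*

*Proof.* The distance from the iterates to each point of $C$ is nonincreasing. So $\{d_k\}$ is nonincreasing and $\|z^k-\bar z\|\le2d_k$. The rate is therefore at most $(1-\gamma)^{1/(2N)}\le1-\gamma/(2N)$. ∎

The circumcenters in our examples are computed with the next lemma.

**Lemma 2.4 (cCRM in a wedge).** *Let $H_A,H_B$ be distinct, non-perpendicular hyperplanes through the origin, with $A\subset H_A$. With the notation (1.1), suppose that $a\notin H_B$, that $P_B(a)=P_{H_B}(a)$, and that $q:=P_{H_A\cap H_B}(a)$ belongs to $A$. Then $T_{A,B}(z)=q$.*

*Proof.* Work in the two-dimensional plane through $a$ orthogonal to $H_A\cap H_B$. The hyperplanes cut it in two distinct, non-perpendicular lines through $q$. The point $a\neq q$ lies on the first and $b=P_B(a)\neq q$ lies on the second, so $w$ lies on neither.

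We have $P_B(w)=b=P_{H_B}(w)$. Also $P_{H_A}(w)\in[q,a]\subset A$, so $P_A(w)=P_{H_A}(w)$. Thus $R_A(w)$ and $R_B(w)$ are the mirror images of $w$ in the two lines. Together with $w$, they are three distinct points of a circle centered at $q$. ∎

## 3 Convergence analysis for almost cyclic controls

### 3.1 Linear convergence

**Theorem 3.1 (Linear convergence of s-cCRM).** *For all $\omega\in(0,1)$ and $Q\ge m$:*

(i) $\rho(m,Q,\omega)\le1-\omega^2/(6Q^2)$;

(ii) $\rho(3,Q,\omega)\le1-\omega^2/(6Q)$.

*Proof.* Let $K$ be large and put $E=d_K^2-d_{K+Q}^2$.

(i) During iterations $K,\dots,K+Q-1$, the path meets every set. By (2.2), its length is at most $\sqrt{3QE}$. So (EB) at $z^K$ gives $\omega^2d_K^2\le3QE$, and Lemma 2.3 applies.

(ii) The unordered pair $\{\ell(k),r(k)\}$ cannot be constant during these iterations. If it changes between $k$ and $k+1$, each of the three sets contains one of $x^k,a^k,x^{k+1},a^{k+1}$. These points are at most two moves from $z^{k+1}$. Hence $\omega^2d_{K+Q}^2\le\omega^2d_{k+1}^2\le2E$. It follows that $\omega^2d_K^2\le3E$, and Lemma 2.3 applies again. ∎

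### 3.2 Two lemmas on paths

The first lemma limits how far projections onto few sets can carry a point.

**Lemma 3.2 (Displacement due to projections).** *Let $y_0,\dots,y_N$ be a path of length at most $\Lambda>0$. Suppose that each step is either a projection onto one of $m$ closed convex sets or an arbitrary "free" step. Let $F$ be the total length of the free steps.*

(i) *If every set used is within distance $h$ of $y_0$, then $\|y_N-y_0\|\le F+\sqrt{2h\Lambda}$.*

(ii) *If every step has length at most $\delta>0$, then $\|y_N-y_0\|\le F+5\Lambda(\delta/\Lambda)^{1/(2m+2)}$.*

*Proof.* (i) Let $y\to y'$ be a projection step, and let $p$ be a point of its set with $\|p-y_0\|\le h$. Then
$$\|y'-y_0\|^2-\|y-y_0\|^2=\|y'-p\|^2-\|y-p\|^2+2\langle y'-y,p-y_0\rangle\le2h\|y'-y\|.$$
Let $\Lambda_j$ be the total length of the projection steps after $y_j$. The quantity $(\|y_j-y_0\|^2+2h\Lambda_j)^{1/2}$ does not increase at a projection step. At a free step, it increases by at most the length of the step. This proves (i).

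(ii) Put $R=(\Lambda/\delta)^{1/(m+1)}$. The claim is trivial if $R<2$, so assume $R\ge2$. Let $h_j=\delta R^j$ for $0\le j\le m+1$.

We cut the path into pieces. Starting from a vertex $y$, let $t_i$ be the length of the path from $y$ to the end of the next projection onto the $i$th set, with $t_i=\infty$ if there is none. One of the $m+1$ intervals $(h_j,h_{j+1}]$ contains no $t_i$. End the piece at the last vertex within path length $h_{j+1}$ of $y$, and start again from there.

Every set used in this piece is within distance $h_j$ of $y$. By (i), the displacement of the piece exceeds its free length by at most $h_{j+1}\sqrt{2/R}$. Each piece except the last has length at least $h_{j+1}-\delta\ge h_{j+1}/2$. So the numbers $h_{j+1}$ attached to the pieces sum to at most $2\Lambda+h_{m+1}=3\Lambda$. The total excess is at most $3\sqrt2\,\Lambda R^{-1/2}$, which proves (ii). ∎

The second lemma finds a point close to all the sets that a path visits regularly.

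**Lemma 3.3 (Center of an almost cyclic path).** *Let $M\ge1$ be an integer, $N=MQ$, and $v_0,\dots,v_N\in\mathbb R^n$. Suppose that any $Q$ consecutive points $v_k$ include a point of each $C_i$. Suppose also that, for some numbers $s_k,\eta\ge0$,*
$$\|v_j-v_k\|\le s_j+\dots+s_{k-1}+\eta\qquad(j<k).$$
*Put $S=\sum_{k<N}s_k^2$. Then there is $c\in\operatorname{conv}\{v_0,\dots,v_N\}$ with*
$$\max_i\operatorname{dist}(c,C_i)\le\frac{\sqrt{(M+12)\,Q\,S}}{4M}+4m\eta .$$

*Proof.* *Step 1: averaging the visits.* Choose an inclusion-minimal set $I_i\subset\{k:v_k\in C_i\}$ that meets every $Q$ consecutive integers of $[0,N]$. Three consecutive elements of $I_i$ span more than $Q$, since otherwise the middle one could be removed. Hence $|I_i|\le2M+2\le4M$.

Define a step function $\mu_i$ as follows. It equals $0$ before $\min I_i$ and $N$ from $\max I_i$ on. For consecutive elements $p<p'$ of $I_i$, it equals $(p+p')/2$ on $[p,p')$. Then $|\mu_i(t)-t|\le Q$ on $[0,N]$, and $d\mu_i$ is a positive measure of mass $N$ carried by $I_i$. With $v(t)$ the piecewise linear interpolant of the $v_k$, convexity gives
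$$c_i:=\frac1N\int v\,d\mu_i=v_N-\frac1N\int_0^N\mu_i(t)\,v'(t)\,dt\ \in C_i. \tag{3.1}$$

*Step 2: the functions $\mu_i$ are close in $L^2(0,N)$.* The function $\mu_i(t)-t$ has integral zero between consecutive elements $p<p'$ of $I_i$. So it has a primitive $\Phi_i$ vanishing on $I_i$, and $\Phi_i(t)=(t-p)(p'-t)/2\le Q^2/8$ on $[p,p']$. On the two end intervals of $[0,N]\setminus I_i$ we have $\Phi_i\le Q^2/2$, and each of them has $d\mu_j$-mass at most $2Q$. Therefore $\int\Phi_i\,d\mu_j\le Q^2(N+12Q)/8$.

Now $(\Phi_i-\Phi_j)'=\mu_i-\mu_j$, and $d\mu_i-d\mu_j$ has total mass zero. Integration by parts gives
$$\int_0^N(\mu_i-\mu_j)^2dt=\int\Phi_i\,d\mu_j+\int\Phi_j\,d\mu_i\le\frac{Q^2(N+12Q)}4=:\Delta^2. \tag{3.2}$$

*Step 3: the enclosing ball.* Let $c$ and $R$ be the center and radius of the smallest ball containing $c_1,\dots,c_m$. Then $c=\sum_i\lambda_ic_i$ is a convex combination of points $c_i$ on its boundary. It suffices to bound $R$, and we may assume $R>0$. The vectors $u_i=\lambda_i(c_i-c)/R$ satisfy
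$$\sum_iu_i=0,\qquad\sum_i\|u_i\|=1,\qquad\sum_i\langle u_i,c_i\rangle=R.$$
Put $U(t)=\sum_i\mu_i(t)u_i$. By (3.1), $NR=-\int_0^N\langle U,v'\rangle\,dt$.

We have $\|U(t)\|=\|\sum_i(\mu_i(t)-t)u_i\|\le Q$. Moreover, $U$ is constant on each of the at most $4mM$ intervals between consecutive elements of $\bigcup_iI_i$, and it vanishes elsewhere. Apply the hypothesis on each interval and then the Cauchy–Schwarz inequality:
$$NR\le\|U\|_{L^2}\sqrt S+4mMQ\eta . \tag{3.3}$$

The $l$th coordinate of $U$ equals $\frac12\sum_i|u_{il}|$ times a difference of two convex combinations of the $\mu_i$. By (3.2), its $L^2$ norm is at most $\frac\Delta2\sum_i|u_{il}|$. Minkowski's inequality then gives $\|U\|_{L^2}\le\frac\Delta2\sum_i\|u_i\|=\Delta/2$. Substituting into (3.3) finishes the proof. ∎

### 3.3 The leading constants

**Theorem 3.4 (Asymptotic upper bounds on the rates).** *As $\omega\to0$ and $Q\to\infty$:*

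(i) $1-\rho(m,Q,\omega)\ge(\frac83-o(1))\,\omega^2/Q^2$, *uniformly in $m$;*

(ii) $1-\rho_c(Q,\omega)\ge(4-o(1))\,\omega^2/Q^2$;

(iii) $1-\rho(m,Q,\omega)\ge(8-o(1))\,\omega^2/Q^2$ *for each fixed $m$;*

(iv) $1-\sigma(m,Q,\omega)\ge(8-o(1))\,\omega^2/Q^2$, *uniformly in $m$.*

*Proof.* Fix $M$, let $N=MQ$, and take $K$ large. Put $v_k=x^{K+k}$ and $E=d_K^2-d_{K+N+1}^2$. By (2.2), the moves of iterations $K,\dots,K+N$ have length at most $\sqrt E$ each, and at most $\Lambda:=\sqrt{3(N+1)E}$ in total.

In each case, Lemma 3.3 applies with $S\le\nu E$ and $\eta=\kappa\Lambda$, for the following $\nu$ and $\kappa$.

- In (i), take $s_k=\|v_{k+1}-v_k\|$. Three moves separate $v_k$ from $v_{k+1}$, so $\nu=3$ and $\kappa=0$.
- In (ii), take the same $s_k$. Since $a^k\in C_{\ell(k+1)}$, we have $\|x^{k+1}-a^k\|\le\|z^{k+1}-a^k\|$. Only two moves count, so $\nu=2$ and $\kappa=0$.
- In (iii), take $s_k=\|z^{K+k+1}-a^{K+k}\|$ and regard these moves as free. Lemma 3.2(ii) gives $\nu=1$ and $\kappa=5(3N+3)^{-1/(4m+4)}$.
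- In (iv), take $s_k=\|v_{k+1}-v_k\|$, with $\nu=1$ and $\kappa=0$.

The point $c$ of Lemma 3.3 satisfies $\|c-z^K\|\le\Lambda$. Applying (EB) at $c$, we get
$$\omega d_K\le\frac{\sqrt{\nu(M+12)QE}}{4M}+(4m\kappa+\omega)\Lambda .$$
Here $\Lambda\le\sqrt{6MQE}$, and $4m\kappa+\omega\to0$ in all four cases. Hence
$$\omega^2d_K^2\le\Big(\frac{\nu(M+12)}{16M^2}+o(1)\Big)QE,$$
with an $o(1)$ independent of the sequence. By Lemma 2.3, one minus the rate is at least
$$\Big(\frac{8M}{\nu(M+12)}-o(1)\Big)\frac{\omega^2}{Q^2}.$$
Since $M$ is arbitrary, we obtain the constant $8/\nu$. ∎

## 4 Sharpness of the convergence rates

In this section, $0<\omega\le1/5$ and $\alpha=\arcsin\omega$. Every example consists of polyhedral cones with $C=\{0\}$ and has a $Q$-periodic control. We use four observations.

- The operators are positively homogeneous. So if $z^Q=\tau z^0\neq0$ with $0<\tau<1$, the rate is $\tau^{1/Q}$.
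- If $z\in A\cap B$, then $T_{A,B}(z)=z$. We call such an iteration *idle*.
- An example with $m<Q$ sets yields one with $m+1$ sets and the same orbit. Indeed, some index occurs twice as $\ell(k)$ in a period, and one occurrence can be assigned to a new copy of that set.
- Suppose that all nonzero vectors of one cone make an angle of at least $2\alpha$ with those of another. Then every $z\ne0$ makes an angle of at least $\alpha$ with one of these cones, so (EB) holds globally.

### 4.1 A fixed number of sets

The key fact is that one pair of sets can move a point along an arc in any prescribed number of steps.

**Lemma 4.1 (Following an arc with one pair).** *Let $e,e'\in\mathbb R^n$ be unit vectors at angle $\varphi\in(0,\pi/2)$, let $p\ge1$ be an integer, and let $L=\mathbb R^n\times\{0\}$. There is a polyhedral cone $B\subset\operatorname{span}\{e,e'\}\times\mathbb R$ such that*
$$T_{L,B}^{\,p}(e,0)=\cos^p(\varphi/p)\,(e',0)\in B\cap L .$$

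*Proof.* Let $D=\operatorname{span}\{e,e'\}$ and $\theta=\varphi/p$. Choose orthonormal coordinates in $D$ with $e=(1,0)$ and $e'=(\cos\varphi,\sin\varphi)$. Put
$$y_j=\cos^j\theta\,(\cos j\theta,\sin j\theta)\quad(0\le j\le p),\qquad u_j=y_j-y_{j+1}\quad(0\le j<p).$$
Then $0<\|u_j\|\le1$, $\langle u_j,y_{j+1}\rangle=0$, and $\langle u_j,y_l\rangle\le0$ for $l>j$. Define
$$\varepsilon_0=1,\qquad\kappa_j=(1+\varepsilon_j^2\|u_j\|^2)^{-1},\qquad\varepsilon_{j+1}=\kappa_j^2\varepsilon_j\|u_j\|^2<\varepsilon_j,$$
and
$$B=\{(y,h)\in D\times\mathbb R:\ h\ge\varepsilon_j\langle u_j,y\rangle\ \text{ for }0\le j<p\}.$$
Note that $(y_p,0)\in B$. It remains to show that $T_{L,B}(y_j,0)=(y_{j+1},0)$.

Let $H_j=\{(y,h):h=\varepsilon_j\langle u_j,y\rangle\}$ and $t\in\{1,\kappa_j\}$. The point $(y_{j+1}+tu_j,0)$ violates the $j$th inequality defining $B$. Its projection onto $H_j$ is
$$\big(y_{j+1}+\kappa_jt\,u_j,\ \kappa_jt\,\varepsilon_j\|u_j\|^2\big). \tag{4.1}$$
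The first component of (4.1) lies in $[y_j,y_{j+1}]$, and the second is at least $\varepsilon_{j+1}$. At this point, the right side of the $l$th inequality is nonpositive for $l<j$, and at most $\varepsilon_l\le\varepsilon_{j+1}$ for $l>j$. So (4.1) belongs to $B$, and it is therefore also the projection onto $B$.

For $z=(y_j,0)$, the case $t=1$ gives $a=(y_{j+1}+\kappa_ju_j,0)$. The case $t=\kappa_j$ gives $P_B(a)=P_{H_j}(a)$. By Lemma 2.4, $T_{L,B}(z)=P_{L\cap H_j}(a)=(y_{j+1},0)$. ∎

**Theorem 4.2 (Order of the worst-case rate).** *Let $0<\omega\le1/5$ and $Q\ge m$. Then*
$$\frac{\omega^2}{6Q}\le1-\rho(3,Q,\omega)\le\frac{5\omega^2}{Q},\qquad\quad\frac{\omega^2}{6Q^2}\le1-\rho(m,Q,\omega)\le\frac{450\,\omega^2}{Q^2}\quad(m\ge4).$$
*The right-hand inequalities are witnessed in $\mathbb R^2$ and $\mathbb R^4$, respectively.*

*Proof.* The left-hand inequalities are Theorem 3.1.

For $m=3$, let $C_1,C_2$ be lines through the origin of $\mathbb R^2$ at angle $2\alpha$, and let $C_3=\mathbb R^2$. Use the period $(\ell,r)=(1,3),(2,3),(3,2),\dots,(3,2)$, starting on $C_2\setminus\{0\}$. Each iteration is the projection onto the line in its pair. The rate is $(\cos2\alpha)^{2/Q}=(1-2\omega^2)^{2/Q}\ge1-5\omega^2/Q$.

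For $m\ge4$, it suffices to treat $m=4$. Take unit vectors $e_1,e_2,e_3\in\mathbb R^3$ with pairwise angle $\varphi$, where $1-\cos\varphi=10\omega^2$. Then $\varphi<\pi/2$ and $\varphi^2\le\frac{\pi^2}{4}(1-\cos\varphi)\le25\omega^2$. Put $p=\lfloor(Q-1)/3\rfloor\ge Q/6$. For $i=1,2,3$, let $C_i\subset\mathbb R^4$ be the cone of Lemma 4.1 for the arc from $e_i$ to $e_{i+1}$, with $e_4=e_1$. Let $C_4=\mathbb R^3\times\{0\}$.

To check (EB), write $z=(y,h)$ with $y=\sum_jt_je_j$, and let $\delta=\max_i\operatorname{dist}(z,C_i)$. The Gram matrix of the $e_j$ has least eigenvalue $10\omega^2$. Hence the distance from $y$ to the span of the two vectors other than $e_j$ is at least $\sqrt{10}\,\omega|t_j|$. Since $C_i\subset\operatorname{span}\{e_i,e_{i+1}\}\times\mathbb R$, we get $|t_j|\le\delta/(\sqrt{10}\,\omega)$. Also $|h|\le\delta$. Thus
$$\omega^2\|z\|^2\le\big(\tfrac9{10}+\omega^2\big)\delta^2\le\delta^2 .$$

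Start at $(e_1,0)$. Use $(\ell,r)=(1,4)$, then $(2,4)$, then $(3,4)$, each for $p$ iterations. Complete the period with $Q-3p\ge1$ idle iterations $(\ell,r)=(4,3)$. By Lemma 4.1, $\tau=\cos^{3p}(\varphi/p)$. The rate is therefore at least
$$\cos(\varphi/p)\ge1-\frac{\varphi^2}{2p^2}\ge1-\frac{450\,\omega^2}{Q^2}.\qquad∎$$

**Remark 4.3.** This control simply repeats cCRM $p$ times on a pair before moving on. With $\omega$ fixed, the factor $\cos^{3p}(\varphi/p)$ for an entire sweep tends to $1$ as $p\to\infty$. So more work on each pair can lower the worst-case progress of a whole sweep. The cones depend on $p$.

**Theorem 4.4 (Sharp constant for five or more sets).** *For each fixed $m\ge5$, as $\omega\to0$ and $Q\to\infty$,*
$$1-\rho(m,Q,\omega)=(8+o(1))\,\omega^2/Q^2 .$$

*Proof.* By Theorem 3.4(iii), we need only an example with $m=5$. Let $e,e'\in\mathbb R^2$ be unit vectors at angle $2\alpha$, and let $p=\lfloor(Q-3)/2\rfloor$. In $\mathbb R^3$, take the plane $L$, the lines $G=\mathbb R(e,0)$ and $G'=\mathbb R(e',0)$, and the cones $B,B'$ of Lemma 4.1 for the arcs from $e$ to $e'$ and from $e'$ to $e$. The two lines ensure (EB).

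Starting at $(e,0)$, apply in order $T_{L,B}^p$, the idle step $T_{L,G'}$, then $T_{L,B'}^p$, and the idle step $T_{L,G}$. Complete the period with idle steps $T_{G,L}$. Then $\tau=\cos^{2p}(2\alpha/p)$, so the rate is at least $1-2\alpha^2/p^2=1-(8+o(1))\omega^2/Q^2$. ∎

### 4.2 Cyclic controls

When $m=Q$, the projections can also carry the iterate along an arc. We use nearly horizontal sectors in $\mathbb R^3$. Write $e(\psi)=(\cos\psi,\sin\psi)$. For a compact interval $J$, a linear form $g$ on $\mathbb R^2$ and a small $\varepsilon>0$, put
$$\Sigma(J,g)=\{t\,(e(\psi),\varepsilon g(e(\psi))):\ t\ge0,\ \psi\in J\}.$$
Each $\psi\in J$ determines the *ray at angle $\psi$* of this sector. In each statement or example below, all angles lie in an interval of length less than $\pi/2$.

**Lemma 4.5 (cCRM for two sectors).** *Let $A=\Sigma(J_A,g_A)$ and $B=\Sigma(J_B,g_B)$, where $g_A-g_B\ne0$ vanishes at $e(\xi)$ for some $\xi\in J_A$. Let $z=(e(\zeta),\varepsilon g(e(\zeta)))$ for a linear form $g$, and suppose that $z\in B$ or $\zeta\notin J_B$. Let $\zeta'$ be the point of $J_B$ nearest to $\zeta$, and $\psi$ the point of $J_A$ nearest to $\zeta'$. Assume that*
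$$\zeta'\notin J_A,\qquad\psi\in\operatorname{int}J_B,\qquad\psi\ne\xi .$$
*Then, for small $\varepsilon$, the point $T_{A,B}(z)$ lies on the ray of $A$ at angle $\xi$, and*
$$\lim_{\varepsilon\to0}\frac{\|T_{A,B}(z)\|}{\|z\|}=\cos(\zeta-\zeta')\cos(\zeta'-\psi)\cos(\psi-\xi).$$

*Proof.* To project onto a sector, one may first project onto its plane and then project within that plane. As $\varepsilon\to0$, both planes become horizontal. So for small $\varepsilon$ the following hold: $P_B(z)$ is the projection of $z$ onto the ray of $B$ at angle $\zeta'$; the point $a$ is the projection of $P_B(z)$ onto the ray of $A$ at angle $\psi$; and $P_B(a)$ is the projection of $a$ onto the plane of $B$.

The two planes meet in the line spanned by the ray of $A$ at angle $\xi$. This line does not contain $a$, and the projection of $a$ onto it lies on that ray. Lemma 2.4 shows that this projection is $T_{A,B}(z)$. Each of the three projections onto a ray multiplies the norm by a cosine, which gives the limit. ∎

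**Theorem 4.6 (Sharp constants for cyclic controls).** *As $\omega\to0$ and $m\to\infty$,*
$$1-\rho_c(m,\omega)=(4+o(1))\frac{\omega^2}{m^2},\qquad1-\rho(m,m,\omega)=\Big(\frac83+o(1)\Big)\frac{\omega^2}{m^2}.$$

*Proof.* By Theorem 3.4(i) and (ii), only the examples remain. Let $m\ge6$.

*The standard cyclic control.* Put $p=\lfloor m/2\rfloor$ and $\theta=\alpha/(p-2)$, and fix $\lambda\in(0,\frac12)$. With indices modulo $2p$, define
$$\xi_k=2\theta\operatorname{dist}(k,2p\mathbb Z),\qquad\psi_k=(1-\lambda)\xi_k+\lambda\xi_{k+1}.$$
Let $J_{k+1}=[\psi_k,2p\theta]$ if $\xi_{k+1}>\xi_k$, and $J_{k+1}=[0,\psi_k]$ otherwise. Then $\xi_k\in J_k\setminus J_{k+1}$ and $\psi_k\in\operatorname{int}J_k$. At the turning points $k=0$ and $k=p$, the latter uses $\lambda<\frac12$.

Let $f_k$ be a nonzero linear form vanishing at $e(\xi_k)$. At least three of these forms are pairwise non-proportional, so each is a combination of the others. Hence they satisfy a linear relation with all coefficients nonzero. After rescaling, $\sum_kf_k=0$, and we can choose forms $g_k$ with $g_{k+1}-g_k=f_{k+1}$ for all $k$ modulo $2p$.

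Take $C_k=\Sigma(J_k,g_k)$. If $m$ is odd, list one set twice in a row, which adds an idle iteration. The gap between $J_0$ and $J_p$ exceeds $(2p-4)\theta=2\alpha$, so (EB) holds for small $\varepsilon$.

By Lemma 4.5, $T_{C_{k+1},C_k}$ maps the ray of $C_k$ at angle $\xi_k$ to the ray of $C_{k+1}$ at angle $\xi_{k+1}$. As $\varepsilon\to0$ and then $\lambda\to\frac12$, the ratio of norms tends to $\cos^2\theta$. Therefore
$$\rho_c(m,\omega)\ge\cos^2\theta\ge1-\theta^2=1-(4+o(1))\,\omega^2/m^2 .$$

*Arbitrary $r(k)$.* Now put $p=\lfloor m/2\rfloor-1$, $\theta=2\alpha/(3p-3)$ and $\xi_j=3j\theta$ for $0\le j\le p$. With $f_j\neq0$ vanishing at $e(\xi_j)$, take
$$B_j=\Sigma([\xi_j-2\theta,\xi_j+\theta],0),\qquad A_j=\Sigma([\xi_j-\theta,\xi_j+2\theta],f_j).$$
The intervals of $B_0$ and $A_p$ are $(3p-2)\theta>2\alpha$ apart, so (EB) holds for small $\varepsilon$.

Both $A_j$ and $B_j$ contain the horizontal ray $\Gamma_j$ at angle $\xi_j$. By Lemma 4.5, $T_{A_j,B_j}$ maps $\Gamma_{j-1}$ to $\Gamma_j$, and $T_{B_j,A_j}$ maps $\Gamma_{j+1}$ to $\Gamma_j$. In both cases the ratio of norms tends to $\cos^3\theta$.

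Travel from $\Gamma_0$ to $\Gamma_p$ and back in this way. Insert the idle step $T_{B_p,A_p}$ at $\Gamma_p$ and the idle step $T_{A_0,B_0}$ at $\Gamma_0$. Each of the $2p+2$ sets is then $C_{\ell(k)}$ once per period. If $m$ is odd, repeat an idle step with a new copy of its set $C_{\ell(k)}$. Therefore
$$\rho(m,m,\omega)\ge\cos^3\theta\ge1-\tfrac32\theta^2=1-\big(\tfrac83+o(1)\big)\,\omega^2/m^2.\qquad∎$$

## 5 Comparison with SePM

**Theorem 5.1 (Worst-case rates of SePM).**

(i) *As $\omega\to0$ and $m\to\infty$, we have $1-\sigma(m,m,\omega)=(8+o(1))\,\omega^2/m^2$.*

(ii) *For all $\omega\in(0,1)$ and $Q\ge m$, we have $1-\sigma(m,Q,\omega)\ge\omega^2/(50\,Q^{2-1/(2m+2)})$.*

(iii) *For all $\omega\in(0,1)$ and $Q\ge4$, we have $1-\sigma(4,Q,\omega)\ge\omega^2/(36\,Q\lceil\log_2Q\rceil)$.*

*Proof.* (i) One inequality is Theorem 3.4(iv). For the other, let $p=\lfloor m/2\rfloor$ and $\alpha=\arcsin\omega$. Take the lines through the origin of $\mathbb R^2$ at angles $(2\alpha/p)\operatorname{dist}(k,2p\mathbb Z)$ for $k=1,\dots,2p$, repeating the last if $m$ is odd. They satisfy (EB), and the rate is at least $\cos(2\alpha/p)$.

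For the remaining parts, let $K$ be large and put $E=d_K^2-d_{K+Q}^2$.

(ii) Each set contains one of $z^{K+1},\dots,z^{K+Q}$. Apply Lemma 3.2(ii) with $F=0$, $\delta=\sqrt E$ and $\Lambda=\sqrt{QE}$, and then (EB) at $z^K$. This gives $\omega^2d_K^2\le25\,Q^{1-1/(2m+2)}E$. Now use Lemma 2.3.

(iii) Among iterations $K,\dots,K+Q-1$, take a shortest run that uses all four sets. Its first and last sets occur only once in it, so the steps between them use only the other two sets. Let $y_0$ be the iterate after the first step of the run. After deleting immediate repetitions, the intermediate steps form an alternating projection sequence $y_0,y_1,\dots$.

Put $\delta_j=\|y_j-y_{j-1}\|\le\sqrt E$. For $j\ge2$, the numbers $\delta_j$ are nonincreasing, and $y_{j-1}$ is within $\delta_j$ of both sets. Let $G=\lceil\log_2Q\rceil\ge2$. Group the steps with $j\ge2$ according to the conditions
$$2^{-g-1}\sqrt E<\delta_j\le2^{-g}\sqrt E,\qquad0\le g<G.$$
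The remaining steps with $j\ge2$ have total length at most $\sqrt E$.

Each group consists of consecutive steps. By Lemma 3.2(i), the squared displacement over any initial part of a group is at most four times the sum of the squared lengths of its steps. By the Cauchy–Schwarz inequality, the groups together contribute at most $2\sqrt{GE}$.

Adding $\delta_1$, the remaining steps and the last step of the run, we find that all four sets are within $(3+2\sqrt G)\sqrt E\le\sqrt{17GE}$ of $y_0$. By (EB), $\omega^2d_{K+Q}^2\le17GE$, and hence $\omega^2d_K^2\le18GE$. Lemma 2.3 concludes the proof. ∎

For a rate close to $1$, the number of iterations per digit of accuracy is asymptotically proportional to $1/(1-\text{rate})$. By Theorems 4.6 and 5.1(i), the worst case of standard cyclic s-cCRM needs twice as many sweeps as that of SePM, in the limit $\omega\to0$, $m\to\infty$. For $\omega\le1/5$ and fixed $m\ge4$, Theorems 4.2 and 5.1 show that the corresponding ratio is at least a constant times $Q^{1/(2m+2)}$. For $m=4$, it is at least a constant times $Q/\log Q$.

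## 6 Concluding remarks

For $\omega\le1/5$, we determined the order of the worst-case rate of almost cyclic s-cCRM for every $m\ge3$. We also found the leading constant in three regimes. It equals $8/\nu$, where $\nu\in\{1,2,3\}$ is the number of moves per iteration that can carry the iterate along an arc.

These are worst-case statements. Our examples are cones that meet only at the origin and depend on $Q$, so they do not conflict with the favorable experiments on ellipsoids in [1]. We leave open the leading constants for $m=3$ and $m=4$, the exact order for SePM with fixed $m\ge4$, and the worst case within narrower classes such as subspaces or smooth sets with a common interior point.
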